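# How Small Can the Cone Be in Smooth Nonlinear Convex Cone Programming?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Nonlinear Convex Cone Programming (NCCP), the corners of a feasible set can be moved into the cone, so that the constraint mapping becomes smooth. This paper determines how large a cone this requires. Every nondegenerate smooth convex nonlinear or semidefinite program with a compact feasible set in $\mathbb R^n$ can be rewritten with one smooth convex matrix inequality of order $n$, whatever its number of constraints. In particular this holds for every simple polytope. For $n\ge5$, no bounded number of inequalities of order $n-1$ describes all simple polytopes. Even with arbitrarily many auxiliary variables, no bounded number of cones whose chains of faces have length at most $n-3$ suffices. We also give exact combinatorial criteria for describing a polytope by smooth matrix inequalities, and for lifting it with smooth scalar inequalities. As a consequence, every smooth convex program that satisfies Slater's condition and projects onto the perfect matching polytope has exponentially many scalar constraints.

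## 1 Introduction

We study the NCCP problem with a smooth constraint mapping,

$$\text{(P):}\qquad \min\ G(u)+J(u)\quad\text{s.t.}\quad \Omega(u)\in-\mathbf C .$$

Here $G+J$ is convex, $\mathbf C$ is a closed convex cone, and $\Omega$ is differentiable and $\mathbf C$-convex. It is convenient to put $S=-\Omega$. The constraint becomes $S(u)\in\mathbf C$, where $S$ is $\mathbf C$-concave:

$$S(\alpha u+(1-\alpha)v)-\alpha S(u)-(1-\alpha)S(v)\in\mathbf C\qquad(0\le\alpha\le1).$$

### 1.1 Previous work on NCCP and motivation of further study

Zhao and Zhu [1] solve NCCP by the Variant Auxiliary Problem Principle (VAPP). The method linearizes the smooth part of the constraint, keeps the nonsmooth part in the primal subproblem, and updates a multiplier in the dual cone $\mathbf C^*$. Their experiment writes one elastic net constraint in two ways: as a nonsmooth scalar inequality, and as a smooth constraint over the $\ell_1$-norm cone. The second form gives an explicit primal step at the price of a larger multiplier. This suggests three questions.

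- (i) Does one small cone serve for all reasonable feasible sets in $\mathbb R^n$?
- (ii) Does a bounded number of scalar or second-order cone constraints suffice?
- (iii) How much do auxiliary variables help?

Both differentiability and Slater's condition are essential here. Every nonempty closed convex set $X$ is given by $\operatorname{dist}^2(u,X)\le0$, which violates Slater's condition. Every convex body is given by one possibly nonsmooth inequality that satisfies it.

### 1.2 Related work

First, for affine $S$ these questions belong to the theory of extension complexity of Yannakakis [2] and Gouveia, Parrilo and Thomas [3]. Rothvoss [4] proved an exponential lower bound for linear lifts of the perfect matching polytope. Lee, Raghavendra and Steurer [5] proved a superpolynomial bound for semidefinite lifts of the correlation polytope. We know of no corresponding theory for smooth $\mathbf C$-concave mappings.

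Secondly, Fawzi [6], Averkov [7] and Saunderson [8] ruled out affine lifts over products of cones with short chains of faces. This is the work closest to Section 5, which borrows their idea of colouring by faces. Their obstruction is neighborliness. In our setting it would require every $k+1$ members of a large family of facets to meet. In a simple $n$-polytope this forces $k+1\le n/2$, whereas we reach $k=n-3$.

Next, every $n$-polytope is described by $n$ polynomial inequalities (see Grötschel and Henk [9], Averkov and Bröcker [10]). Those descriptions are not required to be convex programs. We show that no bound in terms of $n$ holds for smooth convex scalar inequalities once $n\ge4$, and that a matrix inequality restores such a bound.

Finally, we use two known tools. One is the concavity of the Schur complement [11]. The matrix (2) below also occurs in toric geometry, as the inverse Hessian of Guillemin's potential [12]. The other is the Hales–Jewett theorem [13], applied to geometric colouring problems by Pach, Tardos and Tóth [14] and by Lee and Nevo [15]. Dobbins and Lee [16] constructed polytopes with large transversal ratio, and obtained complexes of $d$-simplices in $\mathbb R^d$, $d\ge4$, with unbounded weak chromatic number. The colouring fact behind Theorem 4(i) is in substance theirs. For Theorem 4(ii) we need, and prove, a Ramsey statement for whole complexes that can be iterated.

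### 1.3 Contributions and organization of this paper

- (i) One matrix inequality of order $n$ replaces any nondegenerate smooth convex system with compact feasible set in $\mathbb R^n$ (Theorem 1).
- (ii) For polytopes we characterize the possible block sizes without auxiliary variables (Theorem 2), and the possible numbers of scalar constraints with auxiliary variables (Theorem 3).
- (iii) Consider the least order $k$ such that boundedly many blocks of order $k$ serve for all simple $n$-polytopes. It is $1$ for $n\le3$ and exactly $n$ for $n\ge5$. With auxiliary variables it lies between $n-2$ and $n$ for all $n\ge4$ (Corollary 1 and Theorem 4).

We do not determine the exact value in the last range, and we do not treat orders $2$ and $3$ in dimension four.

Section 2 contains preliminaries. Sections 3 and 4 treat matrix and scalar inequalities, and Section 5 proves the lower bounds for products of cones. Section 6 discusses the use of these formulations. Three longer proofs are in the Appendix.

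## 2 Preliminaries

### 2.1 Smooth lifts and their multipliers

All cones are closed, convex, pointed and finite dimensional. We write $\mathbb S^k_+$ for the positive semidefinite cone of order $k$, and call $\mathbb S^k_+$-concave mappings *matrix concave*.

**Definition 1.** A *smooth $\mathbf C$-lift* of $X\subset\mathbb R^n$ is a mapping $S$ on some $\mathbb R^N$, together with an affine map $\pi:\mathbb R^N\to\mathbb R^n$, such that:

- (H$_1$) $S$ is differentiable and $\mathbf C$-concave;
- (H$_2$) $S(\hat u)\in\operatorname{int}\mathbf C$ for some $\hat u$;
- (H$_3$) $X=\pi(\{u:S(u)\in\mathbf C\})$.

If $\pi$ is the identity, we call it a *smooth $\mathbf C$-description*.

Affine equations can be eliminated, so allowing them changes nothing for lifts. Our lower bounds use only differentiability, and our constructions are $C^\infty$.

For a polytope $P$ of positive dimension, let $V$ be its vertex set. For each facet $f$, fix an affine function $\ell_f$ that is nonnegative on $P$ and vanishes there exactly on $f$. An $n$-polytope is *simple* if each vertex lies on exactly $n$ facets.

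**Lemma 1 (One multiplier for a whole face).** *Let $(S,\pi)$ be a smooth $\mathbf C$-lift of a polytope $P$. For each $v\in V$ fix a feasible $u_v$ with $\pi(u_v)=v$, and put*
$$A_v(u)=S(u_v)+\nabla S(u_v)(u-u_v).$$

*(i) $A_v(u)-S(u)\in\mathbf C$ for all $u$. In particular, $A_v(u)\in\mathbf C$ for feasible $u$.*

*(ii) If $\ell$ is affine and $\min_P\ell=0$, there is $p\in\mathbf C^*$ such that*
$$\langle p,A_v(u)\rangle=\ell(\pi(u))\quad\text{for all $u$ and all $v\in V$ with }\ell(v)=0.\tag{1}$$

*Proof.* Statement (i) is the gradient inequality for a $\mathbf C$-concave mapping. By (H$_2$) and Lagrangian duality, there is $p\in\mathbf C^*$ with $\ell(\pi(u))-\langle p,S(u)\rangle\ge0$ for all $u$. If $\ell(v)=0$, this function is at most zero at $u_v$. Hence its value and its gradient vanish at $u_v$, which gives (1). ∎

We write $p(f)$ for a multiplier of $\ell_f$. When $\mathbf C$ is a product, a subscript $i$ denotes the component in the $i$-th factor.

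### 2.2 The properties of the Schur complement

Let $W\subset\mathbb R^M$ be a subspace of codimension $k$. Write symmetric matrices in blocks with respect to $W^\perp\oplus W$. On the open convex set $\mathcal D=\{Z:Z_{22}\succ0\}$, define the matrix of order $k$
$$\Sigma(Z)=Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}.$$
For $\eta\in W^\perp$ we have
$$\eta^\top\Sigma(Z)\eta=\min_{w\in W}(\eta+w)^\top Z(\eta+w).$$
Thus $\Sigma$ is smooth, matrix concave, nondecreasing in the semidefinite order, and positively homogeneous of degree one. Moreover, $\Sigma(Z)\succeq0$ if and only if $Z\succeq0$. If $Z\succeq\alpha I$ with $\alpha>0$, then $\Sigma(Z)\succeq\alpha I$.

The Schur complement has poles on the boundary of $\mathcal D$. The next lemma removes them.

**Lemma 2 (Concave extension).** *Let $L$ be $C^\infty$ and matrix concave on $\mathbb R^n$. Suppose $L(x)\in\mathcal D$ for all $x$ in a nonempty compact convex set $X$. Then some $C^\infty$ matrix concave mapping $S$ on $\mathbb R^n$ equals $\Sigma\circ L$ on a neighborhood of $X$. If $L$ is affine, $S$ can be chosen with bounded first and second derivatives.*

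*Proof.* See Appendix A$_1$. ∎

## 3 Descriptions by smooth matrix inequalities

### 3.1 Compression of a convex system

Let
$$X=\{x\in\mathbb R^n:L_i(x)\succeq0,\ i=1,\dots,m\}.$$
The blocks may have any orders, including one.

**Assumption 1.** Each $L_i$ is $C^\infty$ and matrix concave on $\mathbb R^n$. The set $X$ is compact, and some $\hat x$ satisfies $L_i(\hat x)\succ0$ for all $i$.

**Proposition 1 (Compression).** *Suppose Assumption 1 holds. Let $W_i$ be subspaces of codimension $k_i\geq 1$ such that $W_i\cap\ker L_i(x)=\{0\}$ for all $x\in X$. Then $X$ has a $C^\infty$ description over $\mathbb S_+^{k_1}\times\dots\times\mathbb S_+^{k_m}$.*

*Proof.* For $x\in X$, the matrix $L_i(x)$ is positive definite on $W_i$. Apply Lemma 2 to each block to obtain $S_i$. Then $S_i(\hat x)\succ0$. The set $X'=\{x:S_i(x)\succeq0\text{ for all }i\}$ is convex and agrees with $X$ on a neighborhood of $X$. A segment from $X$ to a point of $X'\setminus X$ would contain points of $X'\setminus X$ in that neighborhood. Hence $X'=X$. ∎

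The system is *nondegenerate* (see [17]) if, at each $x\in X$, the only symmetric matrices $Y_i$ satisfying
$$L_i(x)Y_i=0\ \text{ for all } i,\qquad \sum_i\langle Y_i,\nabla L_i(x)h\rangle=0\ \text{ for all }h$$
are $Y_i=0$. For scalar constraints this says that the active gradients are linearly independent.

**Theorem 1 (One block of order $n$).** *If Assumption 1 holds and the system is nondegenerate, then $X$ has a $C^\infty$ description over $\mathbb S^n_+$.*

*Proof.* See Appendix A$_2$. ∎

### 3.2 The exact criterion for polytopes

**Theorem 2 (Block sizes and facet colourings).** *Let $P\subset\mathbb R^n$ be an $n$-polytope and $k_1,\dots,k_m\ge1$. The following are equivalent.*

*(i) $P$ has a smooth description over $\mathbb S_+^{k_1}\times\dots\times\mathbb S_+^{k_m}$.*

*(ii) The facets can be coloured with $1,\dots,m$ so that each vertex lies on at most $k_i$ facets of colour $i$.*

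*In this case the description can be chosen $C^\infty$, with bounded first and second derivatives.*

*Proof.* Assume (ii). Let $L_i=\operatorname{diag}(\ell_f:f\text{ has colour }i)$, padded with ones so that its order is at least $k_i$. For $x\in P$, the kernel of $L_i(x)$ is a coordinate subspace of dimension at most $k_i$. Let $W_i$ be the kernel of a Vandermonde matrix with $k_i$ rows and distinct nodes. Any $k_i$ columns are independent, so Proposition 1 applies. Lemma 2 gives the bounds on the derivatives.

Assume (i). By (1), $p(f)\ne0$. Give $f$ a colour $i$ with $p_i(f)\neq0$. Fix a vertex $v$ and a facet $f\ni v$ of colour $i$. For $x\in f$, Lemma 1 shows that the numbers $\langle p_j(f),A_{v,j}(x)\rangle$ are nonnegative and sum to zero. Hence $A_{v,i}(x)$ is singular on $f$, and $\ell_f$ divides the polynomial $\det A_{v,i}$. This polynomial has degree at most $k_i$. It is nonzero, because $A_{v,i}(\hat u)\succeq S_i(\hat u)\succ0$. Therefore at most $k_i$ facets of colour $i$ contain $v$. ∎

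**Corollary 1 (Simple polytopes).** *Every simple $n$-polytope has a smooth $\mathbb S^n_+$-description. For $n\le3$, four smooth convex scalar inequalities also suffice.*

*Proof.* For the first statement use one colour. For $n=3$, two facets through a vertex share an edge, so the four colour theorem gives (ii) with $k_1=\dots=k_4=1$. For $n\le2$, three colours suffice. ∎

The matrix in Corollary 1 is explicit. If $\xi_f\in\mathbb R^n$ are the Vandermonde columns, then in the interior of $P$, up to a constant congruence,
$$S(x)=\Big(\sum_f\frac{\xi_f\xi_f^\top}{\ell_f(x)}\Big)^{-1}.\tag{2}$$

## 4 Lifts by smooth scalar inequalities

The *slack vector* of a valid inequality $\ell\ge0$ is $(\ell(v))_{v\in V}$. The *nonnegative rank* of a family of slack vectors is the least number of vectors in $\mathbb R^V_+$ of which they are all nonnegative combinations. By Yannakakis' theorem [2], the nonnegative rank of the facet slack vectors equals the least number $\operatorname{xc}(P)$ of inequalities in a linear lift. The smooth analogue counts layers of vectors.

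**Definition 2.** A *layer* is a finite set of nonzero vectors in $\mathbb R_+^V$, no two of which vanish at the same vertex.

**Theorem 3 (Factorization theorem for smooth convex programs).** *A polytope $P$ has a smooth $\mathbb R^m_+$-lift if and only if there are $m$ layers such that every facet slack vector is a nonnegative combination of vectors in their union.*

*Proof.* Given a lift, put $a_{v,i}=(A_{v,i}(u_w))_{w\in V}\in\mathbb R_+^V$. Suppose $a_{v,i}(w)=0$. Then
$$0\le S_i(u_w)\le A_{v,i}(u_w)=0,$$
so the affine majorant $A_{v,i}$ touches $S_i$ at $u_w$. Differentiability gives $A_{v,i}=A_{w,i}$, and hence $a_{v,i}=a_{w,i}$. Thus for each $i$ the distinct nonzero vectors $a_{v,i}$, $v\in V$, form a layer. By (1), the slack vector of any valid inequality that is tight at $v$ equals $\sum_ip_ia_{v,i}$ with $p\ge0$.

Conversely, let $\mathcal A_1,\dots,\mathcal A_m$ be such layers. Let $\delta$ be the smallest positive entry of their vectors, divided by $|V|$. Choose a $C^\infty$ convex function $\varphi\ge0$ with $\varphi(0)=1$ and $\varphi=0$ on $[\delta,\infty)$. By convexity, $\varphi>1$ on $(-\infty,0)$. On the affine space $\{\lambda\in\mathbb R^V:\sum_v\lambda_v=1\}$ define
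$$S_i(\lambda)=1-\sum_{a\in\mathcal A_i}\varphi(\langle a,\lambda\rangle),\qquad \pi(\lambda)=\sum_v\lambda_vv .$$
At the barycenter all $S_i$ equal $1$, so (H$_2$) holds. At a unit vector, each sum has at most one nonzero term, and that term equals $1$. Hence the unit vectors are feasible and the projection contains $P$. Finally, a feasible $\lambda$ satisfies $\langle a,\lambda\rangle\ge0$ for all $a$ in the layers. Therefore $\ell_f(\pi(\lambda))\ge0$ for every facet, and $\pi(\lambda)\in P$. ∎

**Corollary 2 (Polytopes for which nonlinearity gives no gain).**

*(i) If every two facets of $P$ meet, the least $m$ for which $P$ has a smooth $\mathbb R_+^m$-lift is $\operatorname{xc}(P)$.*

*(ii) Every smooth $\mathbb R_+^m$-lift of the perfect matching polytope of $K_{2r}$ has $m\ge2^{cr}$ for all large $r$, where $c>0$ is absolute.*

*Proof.* Consider a family of valid inequalities, any two of which are tight at a common vertex. Expand their slack vectors in the layers obtained in the proof of Theorem 3. A vector used with a positive coefficient for $\ell$ vanishes at every vertex where $\ell$ does. So any two vectors used have a common zero, and each layer contributes at most one. Thus $m$ is at least the nonnegative rank of the family. This proves (i), since layers of size one give the reverse inequality.

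For (ii), take the inequalities $x(\delta(U))\ge1$ with $|U|$ odd, where $\delta(U)$ is the cut of $U$. Two odd sets $U,U'$ divide the nodes into four parts, exactly two of which are odd. These are either $U\cap U'$ and the complement of $U\cup U'$, or $U\setminus U'$ and $U'\setminus U$. Join the two odd parts by one edge, and match all other nodes within their parts. The resulting matching is tight for both inequalities.

By Edmonds' description [18], the only other facets are the $O(r^2)$ nonnegativity constraints. Hence $m\ge\operatorname{xc}(P)-O(r^2)$, and $\operatorname{xc}(P)$ is exponential in $r$ by [4]. ∎

For other polytopes the gain is exponential. Let $n\ge3$, and let $Y\subset\{0,1\}^n$ have pairwise Hamming distances at least three. Put
$$P_Y=\{x\in[0,1]^n:\|x-y\|_1\ge1\text{ for all }y\in Y\}.$$
The added constraints are affine on the cube, and at most one is tight at any point. Each cuts off one corner through its neighbors, so $P_Y$ is a 0/1-polytope. Use one colour for the cuts and one for each pair of opposite cube facets. Theorem 2 then describes $P_Y$ by $n+1$ smooth convex scalar inequalities. There are doubly exponentially many sets $Y$. By the counting bound of [19], every such family of 0/1-polytopes has a member whose affine semidefinite lifts all have exponential order.

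## 5 Lower bounds for products of small cones

The *height* of a cone $\mathbf C$ is the largest $h$ for which there is a chain of faces $\{0\}=F_0\subsetneq\dots\subsetneq F_h=\mathbf C$. The ray has height $1$, and $\mathbb S_+^k$ has height $k$. The $\nu$-norm cones with $1<\nu<\infty$ have height at most $2$ in every dimension.

**Theorem 4 (Large blocks are necessary).** *Let $m\ge1$.*

*(i) For every $n\ge5$, some simple $n$-polytope has no smooth description over $(\mathbb S_+^{n-1})^m$.*

*(ii) For every $n\ge4$, some simple $n$-polytope has no smooth lift over any product of $m$ cones of height at most $n-3$.*

Thus, even with auxiliary variables, boundedly many scalar constraints fail from dimension four on. Boundedly many second-order cones of arbitrary sizes fail from dimension five on.

### 5.1 A combinatorial consequence of a lift

A hypergraph $H$ consists of a finite set $T$ of points and a family of subsets, its edges. We always assume that the edges cover $T$.

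**Definition 3.** $H$ is *$(m,k)$-separable* if there are cones $\mathbf C_1,\dots,\mathbf C_m$ of height at most $k$, and linear functionals $p(t)$, $t\in T$, that are nonnegative on $\mathbf C=\prod_i\mathbf C_i$ and have the following property. For each edge $\sigma$ and each $t\in\sigma$, some $z\in\mathbf C$ satisfies
$$\langle p(t),z\rangle>0,\qquad\langle p(t'),z\rangle=0\quad(t'\in\sigma\setminus\{t\}).\tag{3}$$
The cones need not have interior points.

**Lemma 3 (Lifts give separability).** *Suppose a simple $n$-polytope has a smooth lift over a product $\mathbf C$ of $m$ cones of height at most $k$. Then the hypergraph whose edges are the sets of facets with a common vertex is $(m,k)$-separable. Moreover, $\mathbf C$ has height at least $n$.*

*Proof.* Use the multipliers $p(f)$. Let the facets in $\sigma$ contain the vertex $v$, and let $f\in\sigma$. By simplicity, $v$ has a neighbor $w$ that lies on all facets through $v$ except $f$. By Lemma 1, $z=A_v(u_w)$ satisfies (3).

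If $f_1,\dots,f_n$ are the facets through $v$, then (3) shows that the faces $\mathbf C\cap p(f_1)^\perp\cap\dots\cap p(f_j)^\perp$, $0\le j\le n$, are strictly decreasing. ∎

So the order $n$ in Corollary 1 is optimal for *every* simple $n$-polytope, even with auxiliary variables. As another example, colouring the facets of the $n$-dimensional permutohedron by the cardinality of their defining subsets shows that it needs exactly $n$ smooth scalar constraints. Its linear lifts need order $n\log n$ inequalities [20].

### 5.2 A Ramsey property for faces of polytopes

For $n\ge5$ and $(s,y,\psi)\in\mathbb R\times\mathbb R\times\mathbb R^{n-5}$, put
$$\Lambda(s,y,\psi)=(s,\,y,\,s^2,\,sy,\,y^2,\,\psi)\in\mathbb R^n .$$

**Definition 4.** $H$ is *$n$-realizable* if its points can be given coordinates $(s,y,\psi)(t)$ such that, for every edge $\sigma$:

- the vectors $\Lambda(t)$, $t\in\sigma$, are affinely independent;
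- some affine function $q_\sigma$ of $\Lambda$, with a positive coefficient of $y^2$, vanishes on $\sigma$ and is positive on $T\setminus\sigma$.

Both conditions survive small perturbations of the vectors $\Lambda(t)$. Indeed, affine independence lets us restore the zeros of $q_\sigma$ by a small affine correction.

If $|T|>n$, perturb these vectors into general position. Their convex hull is then a simplicial $n$-polytope in which every edge of $H$ is the vertex set of a proper face. Passing to the polar gives:

> **(R)** If $H$ is $n$-realizable and $|T|>n$, there is a simple $n$-polytope with facets indexed by $T$, in which the facets of each edge of $H$ have a common vertex.

Let $o*H$ be the hypergraph obtained by adding one new point $o$ to every edge of $H$.

**Lemma 4 (Basic realizations).**

*(i) If $H$ is $n$-realizable, then $o*H$ is $(n+1)$-realizable.*

*(ii) A single edge with $n\ge5$ points is $n$-realizable.*

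*(iii) For every complete graph $K_r$, $r\geq2$, the hypergraph $o*K_r$ is $5$-realizable.*

*Proof.* (i) Add a coordinate $\psi_{\rm new}$ that equals $1$ at $o$ and $0$ elsewhere, and choose the other coordinates of $o$ arbitrarily. Use the functions $q_\sigma-q_\sigma(o)\psi_{\rm new}$.

(ii) For $n=5$, take five points on the unit circle and $q=s^2+y^2-1$. Any four of them lie on a pair of lines that misses the fifth, which gives affine independence. For larger $n$, apply (i).

(iii) Place $t\in\{1,\dots,r\}$ at $(t,t^2)$ and $o$ at $(0,1)$. For the edge $\{o,a,b\}$ use
$$q=(y-(a+b)s+ab)^2-(1+ab)^2(y-s^2).$$
It vanishes at $o$ and equals $(t-a)^2(t-b)^2$ at the point $t$. Any three distinct planar points have affinely independent images under $\Lambda$. ∎

A *copy* of $H$ in $H'$ is an injection of the points of $H$ into those of $H'$ that sends edges to edges.

**Lemma 5 (Ramsey property in fixed dimension).** *Let $H$ be $n$-realizable and $c\ge1$. There is an $n$-realizable $H'$, with at least $|T|^2$ points, such that every $c$-colouring of its points contains a monochromatic copy of $H$.*

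*Proof.* See Appendix A$_3$. ∎

### 5.3 Proof of Theorem 4

(i) Apply Lemma 5 with $c=m$ to the single edge of Lemma 4(ii), and then use (R). For every $m$-colouring of the facets of the resulting polytope, some vertex lies on $n$ facets of one colour. Theorem 2 gives the assertion.

(ii) *Step 1. Construction.* Let $H_1=K_r$ with $r=2^m+4$. For $k\ge2$, obtain $H_k$ by applying Lemma 5 to $o*H_{k-1}$ with $c=2^m$. By Lemma 4(iii) for $k=2$, and Lemma 4(i) afterwards, $H_k$ is $(k+3)$-realizable for all $k\ge2$.

*Step 2. $H_k$ is not $(m,k)$-separable.* We argue by induction on $k$. Suppose that it is separable, and colour each point $t$ by
$$I(t)=\{i:p_i(t)\text{ is not identically zero on }\mathbf C_i\}.$$
There are at most $2^m$ colours.

Let $k=1$. The zero set of $p_i(t)$ in $\mathbf C_i$ is a face, so it is $\{0\}$ or $\mathbf C_i$. Hence the colour of $t$ determines the zero set of $p(t)$ in $\mathbf C$. Two points of $K_r$ have the same colour, which contradicts (3).

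Let $k\ge2$. Take a copy of $o*H_{k-1}$ whose points all have the same colour $I$. Put
$$\mathbf C_i'=\mathbf C_i\cap p_i(o)^\perp\quad(i\in I),\qquad \mathbf C_i'=\{0\}\quad(i\notin I).$$
For $i\in I$ this is a proper face of $\mathbf C_i$. So every $\mathbf C_i'$ has height at most $k-1$.

Let $\sigma$ be an edge of $H_{k-1}$ and $t\in\sigma$. Take $z$ satisfying (3) for the edge $\sigma\cup\{o\}$ and the point $t$. Since $\langle p(o),z\rangle=0$, we have $z_i\in\mathbf C_i'$ for $i\in I$. Replace the other components of $z$ by zero. This changes no value in (3), because all points of the copy have colour $I$. Thus $H_{k-1}$ is $(m,k-1)$-separable, a contradiction.

*Step 3. The polytope.* For $n\ge5$, apply (R) to $H_{n-3}$. For $n=4$, take the polar of the cyclic $4$-polytope with $r$ vertices, which is simple and has pairwise intersecting facets. In both cases, Lemma 3 and Step 2 exclude the lift. ∎

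## 6 Further study of some issues for smooth formulations

### 6.1 The assumptions of VAPP and the dual bound

Consider minimizing $G+J$ over a simple $n$-polytope. Theorem 2 gives an instance of (P) on $\mathbb R^n$ with $\mathbf C=\mathbb S^n_+$, in which $\Omega$ and $\nabla\Omega$ are globally Lipschitz. The constraint therefore satisfies the convexity, Lipschitz and Slater assumptions of the scheme VAPP-M in [1].

The dual bound required by that scheme is no worse than the usual Slater bound for the original inequalities. Let $\hat x$ be an interior point at which $J$ is finite, and let $\alpha=\min_f\ell_f(\hat x)$. Then $S(\hat x)\succeq\alpha I$ by Section 2.2. For a saddle point $(x^*,p^*)$, the saddle point inequality gives
$$\|p^*\|_F\le\operatorname{tr}p^*\le\frac{\langle p^*,S(\hat x)\rangle}{\alpha}\le\frac{(G+J)(\hat x)-(G+J)(x^*)}{\alpha}.$$
The saving is in the size of the multiplier. Evaluating $S$ still involves all facets, and its Lipschitz constants depend on the polytope, so we claim no improvement in running time.

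### 6.2 Degenerate vertices

For a fixed vertex $v$, identity (1) is an ordinary cone factorization of the inequalities tight at $v$. Lower bounds for affine lifts can therefore transfer through a degenerate vertex.

For example, let $g$ be a quadratic polynomial that is nonnegative on $\{0,1\}^n$. Then
$$g(x)-g(0)(1-x_0)\Big(1-\sum_{i=1}^nx_i\Big)$$
is quadratic, is nonnegative on $\{0,1\}^{n+1}$, vanishes at the origin, and equals $g$ when $x_0=1$. So a smooth $\mathbb S^k_+$-lift of the correlation polytope on $n+1$ variables gives a positive semidefinite factorization of order $k$ of the slack matrix on $n$ variables. By [5], $k\ge2^{cn^{2/13}}$ for some $c>0$ and all large $n$.

### 6.3 Smooth versus analytic mappings

The descriptions of Theorem 2 are rational near $P$, but in general they cannot be real analytic on all of $\mathbb R^n$. Suppose a description is analytic there. By Lemma 1, some $\det S_i$ vanishes on each facet, and hence on its whole hyperplane. On a ray from $\hat u$, concavity makes
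$$\frac{S_i(\hat u+th)}t=\frac{S_i(\hat u+th)-S_i(\hat u)}t+\frac{S_i(\hat u)}t$$
strictly decreasing in $t>0$. Each ordered eigenvalue therefore vanishes at most once on the ray. A generic line through $\hat u$ meets the facet hyperplanes at distinct points. So $P$ has at most $2\sum_ik_i$ facets.

## 7 Appendix

**A$_1$: Proof of Lemma 2 (Concave extension).**

*Step 1. A convex shift.* Let $d(x)=\operatorname{dist}(x,X)$, and use the operator norm for matrices. Choose $r>0$ such that $L(x)\in\mathcal D$ whenever $d(x)\le3r$. Put $\chi(s)=\sum_{j\ge2}c_j(s-jr)_+$, with $c_j\geq0$ so large that
$$\chi(d(x))\ge2\|L(x)\|+1\qquad\text{whenever }d(x)\ge3r.$$
This is possible because $L$ is bounded on each set $\{d\le(j+2)r\}$. If $L$ is affine, the single term $j=2$ suffices, and we use only that term.

Let $\rho$ be the convolution of $\chi\circ d$ with an even $C^\infty$ probability density supported in the ball of radius $r$. Then $\rho$ is $C^\infty$, convex and nonnegative, and it vanishes on $\{d\le r\}$. Jensen's inequality gives $\rho\ge\chi\circ d$.

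*Step 2. Bounds.* Put $Z(x)=L(x)+\rho(x)I$. On $\{d\le3r\}$, the matrix $Z(x)$ ranges over a compact subset of $\mathcal D$. Elsewhere $\rho\ge1$ and $\|Z/\rho-I\|\le1/2$, so $Z/\rho$ lies in a compact subset of $\mathcal D$. The derivatives $D\Sigma$ and $D^2\Sigma$ are homogeneous of degrees $0$ and $-1$. Hence both are bounded on $Z(\mathbb R^n)$. Choose $c$ with $D\Sigma(Z(x))[I]\preceq cI$ for all $x$.

*Step 3. Concavity.* Define
$$S(x)=\Sigma(Z(x))-c\rho(x)I .$$
It equals $\Sigma\circ L$ on $\{d\le r\}$. Along any line,
$$S''=D^2\Sigma(Z)[Z',Z']+D\Sigma(Z)[L'']+\rho''\big(D\Sigma(Z)[I]-cI\big).$$
The first term is negative semidefinite because $\Sigma$ is concave. So is the second, because $\Sigma$ is nondecreasing and $L''\preceq0$. So is the third, by the choice of $c$. Thus $S$ is matrix concave.

If $L$ is affine, then $\chi\circ d$ is Lipschitz, so $\rho$ has bounded first and second derivatives. By Step 2, the same holds for $S$. ∎

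**A$_2$: Proof of Theorem 1 (One block of order $n$).**

Let $L=\operatorname{diag}(L_1,\dots,L_m)$ have order $M$. If $M\le n$, pad it with ones. Otherwise, by Proposition 1, it suffices to find $\Xi\in\mathbb R^{n\times M}$ of rank $n$ that annihilates no nonzero vector of $\ker L(x)$ for any $x\in X$.

Fix a nonempty $I\subset\{1,\dots,m\}$. Consider the block vectors $\xi$ with $\xi_i\ne0$ exactly for $i\in I$, and put
$$F_I(x,\xi)=(L_i(x)\xi_i)_{i\in I}.$$
We claim that the derivative of $F_I$ is onto at every zero with $x\in X$. Let $(\eta_i)_{i\in I}$ be orthogonal to its range. Varying $\xi$ and $x$ gives
$$L_i(x)\eta_i=0\quad(i\in I),\qquad \sum_{i\in I}\eta_i^\top(\nabla L_i(x)h)\,\xi_i=0\quad\text{for all }h.$$
Apply nondegeneracy to $Y_i=\eta_i\xi_i^\top+\xi_i\eta_i^\top$ for $i\in I$, and $Y_i=0$ otherwise. We obtain $Y_i=0$. Since $\xi_i\ne0$, this gives $\eta_i=0$ and proves the claim.

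The zeros of $F_I$ at which its derivative is onto form a manifold of dimension $n$, possibly empty. It is invariant under positive scaling of $\xi$. Its part $\mathcal N_I$ with $\|\xi\|=1$ is therefore a manifold of dimension $n-1$. For fixed $\xi\neq0$, the equation $\Xi\xi=0$ imposes $n$ independent linear conditions on $\Xi$. Hence
$$\{(\Xi,x,\xi):(x,\xi)\in\mathcal N_I,\ \Xi\xi=0\}$$
is a manifold of dimension $nM-1$, and its projection to $\mathbb R^{n\times M}$ has measure zero. There are finitely many sets $I$, so almost every $\Xi$ has the required property. ∎

**A$_3$: Proof of Lemma 5 (Ramsey property in fixed dimension).**

*Step 1. The hypergraph.* A *combinatorial line* in $T^D$ is given by a nonempty set $I\subset\{1,\dots,D\}$ and letters $b_j\in T$ for $j\notin I$. It is the map $\lambda:T\to T^D$ with $\lambda(t)_j=t$ for $j\in I$ and $\lambda(t)_j=b_j$ otherwise.

The Hales–Jewett theorem [13] gives $D\ge2$ such that every $c$-colouring of $T^D$ has a monochromatic line. Let $H'$ have point set $T^D$ and edges $\lambda(\sigma)$, for all lines $\lambda$ and all edges $\sigma$ of $H$. These edges cover $T^D$. It remains to realize $H'$.

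*Step 2. The coordinates.* After a small perturbation of the realization of $H$, we may assume that $s$ is injective on $T$. Choose real numbers $\mu_1,\dots,\mu_D$ that are linearly independent over the countable field generated by the values $s(t)$. For $x\in T^D$ and $\varepsilon>0$, put
$$s'(x)=\sum_js(x_j),\qquad y'(x)=\sum_j\big(\mu_js(x_j)+\varepsilon y(x_j)\big),\qquad\psi'(x)=\sum_j\psi(x_j).$$

*Step 3. Coordinates adapted to a line.* Fix a line $\lambda$ with data $I,(b_j)$. For $g\in\{s,y,\psi\}$ define
$$\bar g(x)=\frac1{|I|}\Big(\sum_jg(x_j)-\sum_{j\notin I}g(b_j)\Big),$$
and set
$$e(x)=\sum_{j\notin I}\mu_j\big(s(x_j)-s(b_j)\big)+\sum_{j\in I}\mu_j\big(s(x_j)-\bar s(x)\big),\qquad \tilde y=\bar y+\frac{e}{\varepsilon|I|}.$$
By the independence of the $\mu_j$ and the injectivity of $s$, we have $e(x)=0$ exactly when $x\in\lambda(T)$. Moreover,
$$(\bar s,\tilde y,\bar\psi)(\lambda(t))=(s,y,\psi)(t)\qquad(t\in T).\tag{4}$$

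The function $\bar s$ is affine in $s'$, the function $\bar\psi$ is affine in $\psi'$, and
$$\varepsilon|I|\,\tilde y=y'-\Big(\sum_{j\in I}\mu_j\Big)\bar s+\text{const}.$$
Consequently $\Lambda(\bar s,\tilde y,\bar\psi)$ is an affine function of $\Lambda(s',y',\psi')$.

*Step 4. Verification.* Let $\sigma$ be an edge of $H$. By (4), the vectors $\Lambda(s',y',\psi')$ on $\lambda(\sigma)$ have an affinely independent affine image. So they are affinely independent.

Put $q'=q_\sigma(\Lambda(\bar s,\tilde y,\bar\psi))$. This is an affine function of $\Lambda(s',y',\psi')$ with a positive coefficient of $(y')^2$. By (4), it vanishes on $\lambda(\sigma)$ and is positive on the rest of $\lambda(T)$.

For $x\notin\lambda(T)$, the values $\bar s(x)$, $\bar y(x)$, $\bar\psi(x)$ and $e(x)\ne0$ do not depend on $\varepsilon$. Thus $|\tilde y(x)|\to\infty$ as $\varepsilon\to0$. Since $q_\sigma$ has a positive coefficient of $y^2$, it follows that $q'(x)\to+\infty$. There are finitely many triples $(\lambda,\sigma,x)$, so one sufficiently small $\varepsilon$ works for all of them. ∎

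## References

1. L. Zhao, D. Zhu. First-order primal-dual method for nonlinear convex cone programming. arXiv:1801.00261.
2. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43 (1991).
3. J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38 (2013).
4. T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM* 64 (2017).
5. J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC* (2015).
6. H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175 (2019).
7. G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3 (2019).
8. J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. arXiv:1902.06401.
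9. M. Grötschel, M. Henk. The representation of polyhedra by polynomial inequalities. *Discrete Comput. Geom.* 29 (2003).
10. G. Averkov, L. Bröcker. Minimal polynomial descriptions of polyhedra and special semialgebraic sets. *Adv. Geom.* 12 (2012).
11. W. N. Anderson. Shorted operators. *SIAM J. Appl. Math.* 20 (1971).
12. V. Guillemin. Kaehler structures on toric varieties. *J. Differential Geom.* 40 (1994).
13. A. Hales, R. Jewett. Regularity and positional games. *Trans. Amer. Math. Soc.* 106 (1963).
14. J. Pach, G. Tardos, G. Tóth. Indecomposable coverings. *Canad. Math. Bull.* 52 (2009).
15. S. Lee, E. Nevo. On colorings of hypergraphs embeddable in $\mathbb R^d$. arXiv:2307.14195.
16. M. G. Dobbins, S. Lee. Polytopes with large transversal ratio. arXiv:2603.16298.
17. A. Shapiro. First and second order analysis of nonlinear semidefinite programs. *Math. Program.* 77 (1997).
18. J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B (1965).
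19. G. Averkov, V. Kaibel, S. Weltge. Maximum semidefinite and linear extension complexity of families of polytopes. arXiv:1605.08538.
20. M. Goemans. Smallest compact formulation for the permutahedron. *Math. Program.* 153 (2015).
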